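\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\E{\mathrm{E}}
\def\one{\mathbf{1}}
\def\sg{\mathrm{sg}}
\def\err{\mathrm{err}}
\def\ii{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\par\nopagebreak\medskip\noindent}

\begin{document}

\begin{center}
{\Large\bf Nonparametric Regression with Multiple Thresholds:\\[1mm]
The Minimax Cost of Serial Dependence}

\vspace{4mm}
Claude. Autonomous unpublished manuscript

\vspace{6mm}
{\large\bf ABSTRACT}
\end{center}

How long must a time series be before the thresholds of a nonparametric regression can be counted and located to within $w$? We answer this question for every rate of $\beta$-mixing. The thresholds are separated, the regression functions are $r$-smooth in $p$ covariates, the jumps have at least a known size $\kappa$, and the error-weighted bivariate densities are bounded uniformly in the lag. For errors with bounded conditional variance and $w\le\kappa^{p/r}$, the minimax sample size is
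\[
\kappa^{-2}\{1/w+M(\kappa^2)\log\log(1/w)\},
\]
up to constant factors in the sample size and in $\kappa$. Here $M(u)$ is the lag at which the mixing coefficient falls to $u$. In particular, thresholds with fixed jumps can be estimated at rate $n$ under arbitrarily slow mixing, although least squares need not attain any polynomial rate uniformly. Under slow polynomial mixing, and for sufficiently smooth regression functions, multiplying the jump by a constant can change the optimal error by a power of $n$. The optimal estimator is a bisection by majority vote that does not use the mixing rate. For small jumps above the critical size and errors with more than two moments, a local refinement has the same limiting distribution as under independence.

\section{Introduction}

Threshold regressions are often fitted to persistent series, such as debt ratios, interest rates, and unemployment rates. Their appeal rests largely on super-consistency: a threshold at which the regression jumps by $\kappa$ is estimated with an error of order $1/(n\kappa^2)$. Chan (1993) and Li and Ling (2012) prove this for autoregressions with fixed jumps and independent innovations. Hansen (2000) treats shrinking jumps with martingale difference errors and sufficiently fast $\rho$-mixing. Henderson, Parmeter, and Su (2014) and Yu and Phillips (2018) estimate a single threshold nonparametrically.

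Chiou, Chen, and Chen (2017) consider a nonparametric regression with an unknown number of thresholds in a variable that is excluded from the covariates. Their conditions on dependence come from the literature on kernel smoothing. They impose a rate of $\beta$-mixing and a condition on bivariate densities, and they do not require the errors to be martingale differences. Nevertheless, no trace of serial dependence appears in the rate or in the limiting distribution that they report. This leads one to ask how much dependence a threshold can withstand, and what can be learned when the dependence is stronger.

We determine the cost of dependence for every mixing sequence. Let $M(u)$ be the first lag at which the bound on the $\beta$-mixing coefficient is at most $u$. Suppose that the thresholds are separated, the errors have bounded conditional variance, and the bivariate density condition holds uniformly in the lag. Our main result, Theorem~\ref{t:main}, shows that the number of observations needed to count the thresholds and locate each within $w$ is
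\begin{equation}\label{headline}
\frac{1}{\kappa^2w}+\frac{M(\kappa^2)}{\kappa^2}\,\log\log\frac1w ,
\end{equation}
up to constant factors outside and inside $M$. The upper bound is proved for $w\le\kappa^{p/r}$, where $p$ is the number of covariates and $r$ is the smoothness. This corresponds to jumps that exceed the nonparametric estimation error, which is also the range considered by Chiou et al. The first term in (\ref{headline}) is the cost under independence. Dependence adds a second term that barely depends on the required precision. Its iterated logarithm cannot be removed by any estimator.

The result has three consequences. First, with fixed jumps, super-consistency requires no rate of mixing. This is not a property of least squares: if the mixing bound decays more slowly than $1/\log k$, least squares attains no polynomial rate uniformly over our class, even when the regression functions are known. Second, the optimal rate can be discontinuous in the size of the jump. With four conditional moments and mixing coefficients $k^{-b}$, dependence has no effect on the order of the sample size when $b\ge3$. When $b=1$ and $r\ge p/2$, the optimal error is at most of order $n^{-1/2}$ for $\kappa\ge C(\log\log n/n)^{1/4}$, and at least $n^{-1/6-o(1)}$ for $\kappa\le c(\log\log n/n)^{1/4}$. Third, for shrinking jumps above the critical size, and under mild additional regularity, the limiting distribution of Hansen (2000) remains attainable with the same scale as under independence.

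Several earlier results are related to ours. Local averaging has long been known to suppress dependence when mixing is fast enough (Robinson, 1983; Masry and Fan, 1997; Bosq, 1998). Deb and Mukherjee (2024) obtain independent-data rates under slow mixing for rich function classes, and Ziemann et al.\ (2024) give risk bounds for regression in which mixing affects only a burn-in sample size. Ben Hariz, Wylie, and Zhang (2007) obtain rate $n$ for a break in time under long-range dependence. Wishart and Kulik (2010) study kinks under long memory, and Chen and Stengos (2026) study least squares with a nearly integrated threshold variable. We know of no earlier minimax theory for thresholds over a mixing class.

Our estimator combines majority voting over blocks (Nemirovsky and Yudin, 1983; see Lovas and Tukora, 2026, for mixing data) with noisy bisection (Feige et al., 1994). When fresh observations can be drawn at each step, Feige et al.\ remove the iterated logarithm by backtracking. Here all steps share one sample, and the factor is unavoidable. Our lower bounds use rare long episodes, a device familiar from counterexamples to the central limit theorem (Davydov, 1973). Within the episodes, we hide the threshold among recursively constructed imitations, in a way reminiscent of the trees with a distinguished path of Lyons, Pemantle, and Peres (1995).

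Section 2 introduces the model and assumptions and bounds local averages. Section 3 determines the number of thresholds. Section 4 defines the threshold estimator and presents the minimax results, the comparison with least squares, and the limiting distribution. Section 5 concludes, and the Appendix contains the proofs.

\section{Model, Assumptions, and Local Averages}

We observe $Z_i=(Y_i,\bX_i,Q_i)$, $i=1,\ldots,n$, where $\bX_i\in[0,1]^p$, $Q_i\in[0,1)$, and
\begin{equation}\label{model}
Y_i=\sum_{j=1}^{s+1}m_j(\bX_i)\,\one\{\gamma_{j-1}\le Q_i<\gamma_j\}+e_i,
\qquad \E(e_i\mid\bX_i,Q_i)=0 .
\end{equation}
The number $s\ge0$, the thresholds $0=\gamma_0<\gamma_1<\cdots<\gamma_{s+1}=1$, and the functions $m_j$ are unknown. The errors may be serially correlated, and they may depend on past and future values of $(\bX,Q)$.

We write $|A|$ for Lebesgue measure and $\|\cdot\|_1$ for the norm of $L^1[0,1]^p$. Let $\sg(x)=1$ for $x\ge0$ and $\sg(x)=-1$ otherwise, and let $\ell(x)=\log\log(16+x)$. With $\cF_i=\sigma(Z_t:t\le i)$, the coefficient $\beta(k)$ is the expected total variation distance between the conditional law of $(Z_i)_{i\ge k}$ given $\cF_0$ and its unconditional law.

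\subsection{Assumptions}

Fix $r>0$, $\nu\in[2,\infty]$, $\Delta\in(0,1/3]$, and $\Lambda\ge150$. The numerical bound on $\Lambda$ only ensures that our examples belong to the class. Let $1\ge\beta_1\ge\beta_2\ge\cdots$ be any sequence that tends to zero, and define
\[
M(u)=\min\{k\ge1:\beta_k\le u\},\qquad u>0 .
\]

\noindent{\bf Assumption 1}. The observations satisfy the following conditions.
\begin{enumerate}
\item[1-1.] $(Z_i)_{i\in\mathbb Z}$ is strictly stationary, and $\beta(k)\le\beta_k$ for all $k\ge1$.
\item[1-2.] $(\bX_i,Q_i)$ has a density $f$ with $1/\Lambda\le f\le\Lambda$.
\item[1-3.] For all $k\ge1$ and all Borel sets $A$ and $B$,
\[
\E\big[(1+|e_0|)(1+|e_k|)\,\one_A(\bX_0,Q_0)\,\one_B(\bX_k,Q_k)\big]\le\Lambda|A||B| .
\]
\item[1-4.] The conditional $L^\nu$ norm of $e_i$ given $(\bX_i,Q_i)$ is at most $\Lambda$.
\end{enumerate}

\noindent{\bf Assumption 2}. The regimes satisfy the following conditions, where $0<\kappa\le1/3$.
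\begin{enumerate}
\item[2-1.] The partial derivatives of $m_j$ of orders $0,\ldots,\lceil r\rceil-1$ are bounded by $\Lambda$. Those of the highest order are H\"older with exponent $r+1-\lceil r\rceil$ and constant $\Lambda$.
\item[2-2.] $\gamma_j-\gamma_{j-1}\ge\Delta$ for $j=1,\ldots,s+1$.
\item[2-3.] $\|m_{j+1}-m_j\|_1\ge\kappa$ for $j=1,\ldots,s$.
\end{enumerate}

Assumption 1-3 holds, for a suitable $\Lambda$, if the joint density of $(\bX_0,Q_0,\bX_k,Q_k)$ and the conditional mean of $e_0^2+e_k^2$ given these variables are bounded uniformly in $k$. Such conditions are customary in kernel regression (Masry and Fan, 1997), and Chiou et al.\ (2017) use bounds of this kind in proving their Theorem 9. Theorem~\ref{t:main}\,c) shows that the assumption cannot be dropped.

Let $\cP(\kappa)$ be the set of processes that satisfy (\ref{model}) and Assumptions 1 and 2. The letters $c$ and $C$ denote positive constants that depend only on $p,r,\nu,\Delta$, and $\Lambda$. They do not depend on the sequence $(\beta_k)$, except that in Section 4.3 they may depend on its exponent.

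\subsection{The Minimax Sample Size}

For an estimator $(\hat s,\hat\gamma_1,\ldots,\hat\gamma_{\hat s})$, let $\err=\max_{j\le s}|\hat\gamma_j-\gamma_j|$ if $\hat s=s$, and let $\err=\infty$ otherwise. An empty maximum is zero. We study
\[
n^*(\kappa,w)=\min\Big\{n:\ \mbox{some estimator satisfies }\sup_{P\in\cP(\kappa)}P(\err>w)\le1/10\Big\},
\qquad 0<w\le1/36 .
\]
This quantity is nonincreasing in both arguments.

\subsection{Local Averages under Slow Mixing}

For $N\ge1$ and $0<v\le1$, define $l_N=\min\{l\ge1:\beta_l\le l/N\}$ and
\begin{equation}\label{rho}
\rho^2(N,v)=\frac1N\Big[\frac1v+\sum_{1\le k<l_N}\min\big\{1,\ \beta_k^{1-2/\nu}v^{2/\nu-2}\big\}\Big].
\end{equation}
We set $\rho(0,v)=\infty$.

\begin{thm}\label{t:local}
Suppose that Assumption 1 holds. Let $\xi_i=\xi(Z_i)$ satisfy $|\xi_i|\le(1+|e_i|)\one_A(\bX_i,Q_i)$, where $|A|=v$. Then
\[
\E\Big|\frac1{Nv}\sum_{i=1}^N(\xi_i-\E\xi_i)\Big|\le C\rho(N,v).
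\]
Moreover, $\beta_N\le\rho(N,v)$, and
\begin{equation}\label{rhobound}
\rho^2(N,v)\le\frac1{Nv}+u\qquad\mbox{whenever } Nu\ge M(u). \quad\square
\end{equation}
\end{thm}

The sum in (\ref{rho}) is the usual bound on the covariances, but it stops at $l_N$ instead of $N$. This is possible because we bound the first absolute moment and not the variance. Deb and Mukherjee (2024) use a lag of the same kind.

\section{Determining the Number of Thresholds}

The number of thresholds is found from the first $N$ observations by comparing fits on adjacent bins. Let $G=\lceil8/\Delta\rceil$ and $I_g=[(g-1)/G,g/G)$ for $g=1,\ldots,G$. Divide $[0,1]^p$ into $d^p$ cubes of side $1/d$. A cell is the product of a cube and a bin, and its volume is $v_0=d^{-p}/G$.

On each cube, let $\phi$ be the vector of monomials of degree less than $r$, in coordinates that map the cube onto $[0,1]^p$. Let $2\Lambda\lambda_0$ be the smallest eigenvalue of the Gram matrix of these monomials on $[0,1]^p$. In each cell, compute $\Gamma=(Nv_0)^{-1}\sum\phi(\bX_i)\phi(\bX_i)'$, summing over the observations in that cell. If the smallest eigenvalue of $\Gamma$ is at least $\lambda_0$, regress $Y_i$ on $\phi(\bX_i)$ within the cell and truncate the fit to $[-\Lambda,\Lambda]$. Otherwise use zero. This gives a function $\tilde m_g$ on $[0,1]^p$ for each bin.

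Flag the point $g/G$ if $\|\tilde m_{g+1}-\tilde m_g\|_1>\kappa/4$, and let $\hat s$ be the number of maximal runs of consecutive flagged points. Let $\gamma_j^0$ be the leftmost point of the $j$th run. Denote by $\hat m_j^-$ and $\hat m_j^+$ the fits on the bins
\[
[\gamma_j^0-2/G,\ \gamma_j^0-1/G)\qquad\mbox{and}\qquad[\gamma_j^0+1/G,\ \gamma_j^0+2/G),
\]
with the value zero for a bin outside $[0,1)$.

\begin{thm}\label{t:count}
There is a constant $c_1>0$ with the following property. Let $P\in\cP(\kappa)$, $0<\epsilon\le\epsilon_0:=1/(8\Lambda^2)$, and $d^{-r}\le c_1\epsilon\kappa$. With probability at least $1-C\rho(N,v_0)/(\epsilon\kappa)$, we have $\hat s=s$ and, for every $j\le s$,
\[
|\gamma_j^0-\gamma_j|\le1/G,\qquad
\|\hat m_j^--m_j\|_1\le\epsilon\kappa,\qquad
\|\hat m_j^+-m_{j+1}\|_1\le\epsilon\kappa. \quad\square
\]
\end{thm}

\section{Statistical Properties of the Threshold Estimators}

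\subsection{Bisection by Majority Vote}

Apply Section 3 with $N=\lfloor n/3\rfloor$ and $d=\lceil(c_1\epsilon_0\kappa)^{-1/r}\rceil$. For the $j$th threshold, put $\bar m_j=(\hat m_j^-+\hat m_j^+)/2$ and define the scores
\[
S_i=\sg\big(\hat m_j^+(\bX_i)-\hat m_j^-(\bX_i)\big)\,\big(Y_i-\bar m_j(\bX_i)\big),\qquad 2N<i\le3N .
\]
These tend to be negative to the left of $\gamma_j$ and positive to its right. Choose a depth $J\ge1$, and for $t=0,\ldots,J-1$ let
\[
h_t=2^{t-J}/G,\qquad B_t=\lceil8\log_2(t+2)\rceil,\qquad L_t=\lfloor N/(3B_t)\rfloor .
\]
An interval $I$ of length $h_t$ \emph{votes right} if more than half of the sums
\[
\sum_{(3g-1)L_t<i-2N\le3gL_t}S_i\,\one\{Q_i\in I\},\qquad g=1,\ldots,B_t,
\]
are positive. Otherwise it \emph{votes left}. Start at $\tau=\gamma_j^0$, and perform the following round for $t=J-1,J-2,\ldots,0$.
\begin{enumerate}
\item If $[\tau-h_t,\tau)$ votes right, replace $\tau$ by $\tau-h_t$.
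\item Otherwise, if $[\tau,\tau+h_t)$ votes left, replace $\tau$ by $\tau+h_t$.
\item Otherwise, leave $\tau$ unchanged.
\end{enumerate}
The final value of $\tau$ is $\hat\gamma_j$. The procedure uses $\kappa,r,\Delta$, and $\Lambda$, but not the mixing coefficients.

\begin{thm}\label{t:search}
The estimator has the following properties.

\noindent a) For $0\le t_0<J$, let $\bar\rho$ be the largest of $\rho(N,v_0)$ and $\rho(L_t,h_t)$, $t_0\le t<J$. Then
\[
\sup_{P\in\cP(\kappa)}P(\err>2h_{t_0})\le C\Big(\frac{\bar\rho}{\kappa}+\frac1{t_0+1}\Big).
\]

\noindent b) Let $\kappa=\kappa_n$ satisfy
\begin{equation}\label{cond}
n\kappa^{2+p/r}\to\infty,\qquad
\frac{M(\epsilon\kappa^2)\,\ell(n\kappa^2)}{n\kappa^2}\to0\quad\mbox{for every }\epsilon>0,
\end{equation}
and let $J$ be the smallest positive integer with $2^{-J}/G\le1/(n\kappa^2)$. Then $P(\hat s=s)\to1$ and $n\kappa^2\,\err=O_p(1)$, uniformly over $\cP(\kappa)$. $\quad\square$
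\end{thm}

When $\kappa$ is fixed, (\ref{cond}) holds for every sequence $\beta_k\to0$. Hence one estimator counts the thresholds consistently and locates them at rate $n$, however slowly the process mixes.

\subsection{The Cost of Dependence for an Arbitrary Mixing Rate}

Define $w_\kappa=\kappa^{(\nu-2)/(\nu-1)}$, so that $w_\kappa=1$ for $\nu=2$ and $w_\kappa=\kappa$ for $\nu=\infty$. The following theorem is our main result.

\begin{thm}\label{t:main}
Let $(\beta_k)$ be any nonincreasing sequence in $[0,1]$ that tends to zero, and let $0<\kappa\le1/3$ and $0<w\le1/36$.

\noindent a) If $w\le\kappa^{p/r}$, then
\[
n^*(\kappa,w)\le\frac{C}{\kappa^2}\Big[\frac1w+M(c\kappa^2)\,\ell(1/w)\Big],
\]
and the estimator of Section 4.1 attains this bound.

\noindent b) We always have $n^*(\kappa,w)\ge c/(\kappa^2w)$. If $w<w_\kappa/12$, then
\[
n^*(\kappa,w)\ge\frac{c}{\kappa^2}\Big[\frac1w+M(2\kappa^2)\,\ell(w_\kappa/w)\Big].
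\]

\noindent c) If Assumption 1-3 is removed from the definition of $\cP(\kappa)$, then
\[
n^*(\kappa,w)\ge M(6w)/(27\kappa^2w).
\]
The lower bounds hold even if it is known that $s=1$, $m_1=-\kappa$, and $m_2=\kappa$. $\quad\square$
\end{thm}

For $\nu=2$, parts a) and b) agree throughout the range of part a), up to constant factors in $n$ and $\kappa$. For $\nu>2$, including bounded errors, they agree in the same sense when in addition $w\le\kappa^2/144$.

The second term can be understood as follows. Assumption 1-3 allows episodes that occupy a fraction $\kappa^2$ of the time to carry all the information about a jump. The mixing condition allows each episode to last about $M(\kappa^2)$ periods, so that the sample contains about $K=n\kappa^2/M(\kappa^2)$ of them. At each of the roughly $\log(1/w)$ scales of the search, all $K$ episodes can be ambiguous with probability $2^{-K}$. Thus $K$ must be of order $\log\log(1/w)$. Once it is that large, the full sample size governs the precision.

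Part c) shows that without Assumption 1-3 the cost of dependence is multiplicative. Uniform $n$-consistency is then impossible unless $\beta_k=0$ for some $k$.

\subsection{Polynomial Mixing and the Critical Jump Size}

For polynomial mixing we can also determine the cost of the coarser precisions $w\ge w_\kappa/12$. Let $\nu>2$ and $\beta_k=k^{-b}$ with $b>0$, and put
\[
b_0=\frac{\nu}{\nu-2},\qquad b_1=b_0+1,\qquad\zeta=\frac{1+\min(b,b_0)}{b},
\]
where $b_0=1$ for $\nu=\infty$. Note that $w_\kappa=\kappa^{2/b_1}$.

\begin{thm}\label{t:poly}
Let $\nu>2$, $\beta_k=k^{-b}$ with $b\ne b_0$, and $w\le\min(\kappa^{p/r},1/36)$. Then
\[
n^*(\kappa,w)\asymp\frac1{\kappa^2w}+\kappa^{-2-2/b}\min\big\{\ell(w_\kappa/w),\ (w_\kappa/w)^\zeta\big\}.
\]
The estimator of Section 4.1 attains the upper bound. The lower bound does not require $w\le\kappa^{p/r}$. $\quad\square$
\end{thm}

We say that the \emph{independent-data rate is attainable} along $\kappa_n$ if, for some constant $A$, we have $n^*(\kappa_n,A/(n\kappa_n^2))\le n$ for all large $n$.

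\begin{thm}\label{t:cliff}
Let $\nu>2$, $\beta_k=k^{-b}$ with $b\ne b_0$, and $n\kappa_n^{2+p/r}\to\infty$. Put
\[
\bar\kappa_n=\Big(\frac{\log\log n}{n}\Big)^{b/(2+2b)} .
\]
a) The independent-data rate is attainable if $b\ge b_1$, or if $\kappa_n\ge C\bar\kappa_n$.

\noindent b) If $b<b_1$ and $\kappa_n\le c\bar\kappa_n$, it is not attainable. Moreover, for every $\epsilon>0$ and all large $n$, every estimator satisfies
\begin{equation}\label{cliff}
\sup_{P\in\cP(\kappa_n)}P\Big(\err>n^{-\frac{b}{(1+b)b_1}-\epsilon}\Big)>\frac1{10}. \quad\square
\end{equation}
\end{thm}

The critical size $\bar\kappa_n$ satisfies $n\bar\kappa_n^{2+p/r}\to\infty$ when $r\ge bp/2$. In that case the optimal error at $C\bar\kappa_n$ is $n^{-1/(1+b)-o(1)}$. For $b<b_1$, this is smaller than the bound in (\ref{cliff}) by a power of $n$, once $\epsilon$ is small.

The inequality $b>b_1$ is the known sufficient condition for a kernel estimator to have its independent-data variance (Masry and Fan, 1997). For $\nu=4$ we have $b_1=3$, and the summability condition of Chiou et al.\ (2017) amounts to $b>3$. Theorem~\ref{t:cliff} shows that this exponent cannot be lowered if all jump sizes and all degrees of smoothness are to be covered.

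\subsection{Least Squares}

The next result concerns least squares in its most favorable setting, with one threshold and known regression functions.

\begin{thm}\label{t:ls}
Let $H=\lfloor\frac12\log_2(\kappa/w)\rfloor\ge45$, and suppose that
\[
\frac1w\le n\kappa^2\le\frac{H}{100}\,M\Big(\frac{200\kappa^2}{H}\Big).
\]
There is a process in $\cP(\kappa)$ with $s=1$, $m_1=-\kappa$, $m_2=\kappa$, and $|e_i|\le1$ such that, with probability at least a positive absolute constant, every minimizer of
\[
\sum_{i=1}^n\{Y_i-\kappa\,\sg(Q_i-\tau)\}^2,\qquad\tau\in[\Delta,1-\Delta],
\]
is more than $w$ away from $\gamma_1$. $\quad\square$
\end{thm}

The process depends on $n$, so this is a statement about uniform performance. If $\kappa$ is fixed and $\beta_k\log k\to\infty$, the theorem applies for large $n$ with $w=n^{-\epsilon}$, for each $\epsilon\in(0,1)$. Least squares then has no uniform polynomial rate, whereas our estimator has rate $n$. A gap also occurs under polynomial mixing. Take $\beta_k=1/k$, $r\ge p/2$, and $\kappa=(\log n/n)^{1/4}$. The theorem applies with $w=n^{-1/4-\epsilon}$ for each $\epsilon\in(0,1/4)$, while Theorem~\ref{t:search} gives $\err=O_p(n^{-1/2})$.

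\subsection{Added Assumptions and the Limiting Distribution}

For inference we adopt the small-effect framework of Hansen (2000) and Chiou et al.\ (2017).

\medskip
\noindent{\bf Assumption 3}. The $n$th sample is drawn from $P_n\in\cP(\kappa_n)$, and the following conditions hold.
\begin{enumerate}
\item[3-1.] $\nu>2$, $\kappa_n\to0$, and (\ref{cond}) holds.
\item[3-2.] The number $s$, the thresholds, and the law of $(e_i,\bX_i,Q_i)$ do not depend on $n$. Furthermore, $m_{j+1}-m_j=\kappa_nc_j^*$ for fixed functions with $|c_j^*|\le\Lambda$.
\item[3-3.] With $\sigma^2(\bx,q)=\E(e_i^2\mid\bX_i=\bx,Q_i=q)$, the functions
\[
q\mapsto\int c_j^*(\bx)^2f(\bx,q)\,d\bx,\qquad
q\mapsto\int c_j^*(\bx)^2\sigma^2(\bx,q)f(\bx,q)\,d\bx
\]
are continuous at $\gamma_j$, where they take positive values $D_j$ and $V_j$.
\end{enumerate}

Put $a_n=n\kappa_n^2$. By a diagonal argument, there is a sequence $n_1=o(n)$ such that (\ref{cond}) holds with $n_1$ in place of $n$ and the same $\kappa_n$. Choose $d$ with $d^{-r}=o(\kappa_n)$ and $d^p=o(n_1\kappa_n^2)$, and recompute $\hat m_j^\pm$ and $\bar m_j$ from the first $n_1$ observations. Let $\hat c_j$ be $(\hat m_j^+-\hat m_j^-)/\kappa_n$ truncated to $[-\Lambda,\Lambda]$. For an integer $A_n$, let $\tilde\gamma_j$ maximize
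\[
T_j(\tau)=\kappa_n\sum_{2n_1<i\le n}\hat c_j(\bX_i)\{Y_i-\bar m_j(\bX_i)\}\one\{Q_i\ge\tau\}
\]
over the multiples of $1/(A_na_n)$ that lie within $2A_n/a_n$ of the estimator $\hat\gamma_j$ of Theorem~\ref{t:search}\,b). Finally, let
\[
\hat D_j=\frac{a_n^{1/2}}{2n}\sum_{2n_1<i\le n}\hat c_j(\bX_i)^2\,\one\{|Q_i-\hat\gamma_j|\le a_n^{-1/2}\},
\]
and define $\hat V_j$ in the same way, with the additional factor $\{Y_i-\bar m_j(\bX_i)\}^2$ in each term.

\begin{thm}\label{t:limit}
Suppose that Assumption 3 holds and that $A_n\to\infty$ sufficiently slowly. Then, for each $j\le s$,
\[
n\kappa_n^2(\tilde\gamma_j-\gamma_j)\stackrel{d}{\longrightarrow}\frac{V_j}{D_j^2}\,\mathcal T,
\qquad\mathcal T=\arg\max_{v\in\mathbb R}\{\mathcal W(v)-|v|/2\},
\]
where $\mathcal W$ is a two-sided standard Brownian motion. Moreover, $\hat D_j\stackrel{p}{\to}D_j$ and $\hat V_j\stackrel{p}{\to}V_j$. $\quad\square$
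\end{thm}

The law of $\mathcal T$ is given by Bhattacharya and Brockwell (1976). If $z_\alpha$ is the $1-\alpha$ quantile of $|\mathcal T|$, the interval $\tilde\gamma_j\pm z_\alpha\hat V_j/(a_n\hat D_j^2)$ has asymptotic coverage $1-\alpha$. No long-run variance is involved, even when the mixing coefficients are not summable.

\section{Conclusion}

Under a uniform bound on bivariate densities, serial dependence adds a term to the sample size needed to locate thresholds. We have determined this term for every rate of $\beta$-mixing. At fine precisions it grows only as an iterated logarithm of the precision. This explains both why super-consistency survives arbitrarily slow mixing and why it is lost abruptly as the jump shrinks.

The upper bounds use a known lower bound on the jumps and are restricted to $w\le\kappa^{p/r}$. Theorems~\ref{t:poly} and~\ref{t:cliff} omit the single exponent $b=b_0$, and Theorem~\ref{t:limit} does not provide a data-driven choice of its tuning sequences.

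\newpage
\noindent{\Large\bf Appendix}

\medskip
\noindent We use two standard facts about mixing.

\smallskip
\noindent(F1) If $U$ is $\cF_0$-measurable, $V$ is a function of $(Z_i)_{i\ge k}$, and $1/a+1/a'\le1$, then $|\mathrm{Cov}(U,V)|\le12\beta_k^{1-1/a-1/a'}\|U\|_{L^a}\|V\|_{L^{a'}}$ (Davydov, 1968).

\smallskip
\noindent(F2) If $K$ blocks of observations are separated by lags of at least $k$, their joint law is within $(K-1)\beta_k$ in total variation of the product of their laws (Yu, 1994).

\pf{Theorem \ref{t:local}}
Assumptions 1-2 and 1-4 give $\E|\xi_0|\le Cv$, $\E\xi_0^2\le Cv$, and $\|\xi_0\|_{L^\nu}\le Cv^{1/\nu}$. By Assumption 1-3 and (F1),
\[
|\mathrm{Cov}(\xi_0,\xi_k)|\le C\min\{v^2,\ \beta_k^{1-2/\nu}v^{2/\nu}\}.
\]
Put $l=l_N\le N$. Divide the sample into $K\le2N/l$ consecutive blocks of length $l$, the last possibly shorter. The centered block sums $U_g$ satisfy
\[
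\E U_g^2\le\sigma^2:=Clv^2N\rho^2(N,v).
\]
Let $U_g'=\E(U_g\mid\cF_{(g-2)l})$. The variables $U_g-U_g'$ with indices of the same parity are orthogonal, so $\E|\sum_g(U_g-U_g')|\le2\sigma\sqrt K$. By (F1) with exponents $\infty$ and $2$,
\[
\E|U_g'|=\mathrm{Cov}(\sg(U_g'),U_g)\le12\sigma\sqrt{\beta_l}\le12\sigma\sqrt{l/N}.
\]
Hence $\E|\sum_gU_g|\le C\sigma\sqrt{N/l}\le CNv\rho(N,v)$.

Each of the $l$ terms in the bracket in (\ref{rho}) is at least $\beta_N$, and $l/N\ge\beta_l\ge\beta_N$. Thus $\rho^2\ge\beta_N^2$. If $Nu\ge M(u)$, then $k=\lceil Nu\rceil$ satisfies $\beta_k\le u\le k/N$. It follows that $l_N-1<Nu$, which gives (\ref{rhobound}). $\quad\blacksquare$

\pf{Theorem \ref{t:count}}
Call a bin \emph{pure} if it is contained in one regime. Fix a pure bin $I_g$, with regression function $m$, and fix a cube. By Taylor's theorem, $|m-\phi'\vartheta|\le Cd^{-r}$ on the cube for some $\vartheta$. Let
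\[
R=(Nv_0)^{-1}\sum\phi(\bX_i)\{Y_i-\phi(\bX_i)'\vartheta\},
\]
where the sum is over the cell. Then $\|\E R\|\le Cd^{-r}$, and the smallest eigenvalue of $\E\Gamma$ is at least $2\lambda_0$. When $\|\Gamma-\E\Gamma\|\le\lambda_0$, the fitted coefficient is $\vartheta+\Gamma^{-1}R$. Otherwise the error of the fit is at most $2\Lambda$. On the cube we therefore have
\[
|\tilde m_g-m|\le Cd^{-r}+C\|R-\E R\|+C\|\Gamma-\E\Gamma\| .
\]
By Theorem~\ref{t:local}, applied to each entry, the last two terms have expectation at most $C\rho(N,v_0)$. Choose $c_1$ so that the first term is at most $\epsilon\kappa/2$. Average over the cubes, apply Markov's inequality, and sum over the bins. With the stated probability, the fit on every pure bin has $L^1$ error at most $\epsilon\kappa$.

On this event, a grid point between two bins of the same regime is not flagged. Suppose that $\gamma_j\in I_g$. Then $I_{g-2}$ and $I_{g-1}$ lie in regime $j$, while $I_{g+1}$ and $I_{g+2}$ lie in regime $j+1$. Since $\|\tilde m_{g+1}-\tilde m_{g-1}\|_1\ge(1-2\epsilon)\kappa>\kappa/2$, at least one endpoint of $I_g$ is flagged. The thresholds are at least $8/G$ apart, so each produces exactly one run, and there are no other runs. The remaining assertions follow because $\gamma_j^0$ is an endpoint of $I_g$. $\quad\blacksquare$

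\pf{Theorem \ref{t:search}}
The rounds use different block lengths. Coupling each set of blocks with independent copies would accumulate errors, and controlling them would require a mixing rate. The following lemma provides one exceptional event for all block lengths.

\begin{lemma}\label{l:vote}
Let Assumption 1-1 hold, and fix positive integers $N$ and $k$. There is an event $\Omega$ with $P(\Omega^c)\le1536\beta_k$ that has the following property. Let $B$ be any positive integer with $L=\lfloor N/(3B)\rfloor\ge k$. For $g\le B$, let $A_g$ be an event determined by $\{Z_i:(3g-1)L<i\le3gL\}$, with $P(A_g)\le1/64$. Then
\[
P\Big(\Omega\cap\Big\{\sum_{g\le B}\one_{A_g}\ge B/2\Big\}\Big)\le2^{-B/4}. \quad\square
\]
\end{lemma}

\begin{proof}
Let $\eta_i$ be the total variation distance between the conditional law of $(Z_t)_{t\ge i+k}$ given $\cF_i$ and its unconditional law. Call date $i$ \emph{good} if $\eta_i\le1/64$. Let $\Omega$ be the event that at most $N/24$ of the dates $1,\ldots,N$ fail to be good. Since $\E\eta_i\le\beta_k$, two applications of Markov's inequality give $P(\Omega^c)\le64\cdot24\,\beta_k$.

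Let $F_g$ be the event that $((3g-3)L,(3g-2)L]$ contains a good date. The first such date $i$ is a stopping time, and at that date $P(A_g\mid\cF_i)\le1/32$. Hence
\[
P(A_g\cap F_g\mid\cF_{(3g-3)L})\le1/32,\qquad A_g\cap F_g\in\cF_{3gL}.
\]
Since $L\ge N/(6B)$, at most $B/4$ of the events $F_g$ fail on $\Omega$. The event in the lemma therefore implies that at least $B/4$ of the events $A_g\cap F_g$ occur. A union bound over sets of indices bounds its probability by $2^B32^{-B/4}=2^{-B/4}$.
\end{proof}

For part a), we may assume that $\bar\rho\le c_0\kappa$ for a small constant $c_0$, since otherwise the bound is trivial. By (F2), at a cost of $\beta_N\le\bar\rho$, we may treat the observations $2N<i\le3N$ as coming from an independent copy of the process. Condition on the first $N$ observations and on the event of Theorem~\ref{t:count} with $\epsilon=\epsilon_0$.

If an interval $I$ lies in regime $j+1$, the decomposition $m_{j+1}-\bar m_j=(\hat m_j^+-\hat m_j^-)/2+(m_{j+1}-\hat m_j^+)$ gives
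\[
\E[S_i\one\{Q_i\in I\}]
\ge|I|\Big(\frac{\|\hat m_j^+-\hat m_j^-\|_1}{2\Lambda}-\Lambda\|m_{j+1}-\hat m_j^+\|_1\Big)
\ge\frac{\kappa|I|}{4\Lambda}.
\]
If $I$ lies in regime $j$, the mean is at most $-\kappa|I|/(4\Lambda)$. Call a vote \emph{wrong} if $I$ lies in regime $j$ and votes right, or if $I$ lies in regime $j+1$ and votes left.

Let $I$ have length $h_t$ with $t\ge t_0$, and let it lie in one of these two regimes. By Theorem~\ref{t:local} and Markov's inequality, a given block sum is zero or has the wrong sign with probability at most $C\bar\rho/\kappa\le1/64$. Apply Lemma~\ref{l:vote} to the independent copy, with $k=L_{J-1}$. Then $P(\Omega^c)\le C\bar\rho$, and the probability that $\Omega$ occurs and $I$ votes wrongly is at most $2^{-B_t/4}\le(t+2)^{-2}$.

At most six intervals of the grid $h_t\mathbb Z$ lie in $[\gamma_j-3h_t,\gamma_j+3h_t]$, and $s\le1/\Delta$. Outside an event of probability $C\{\bar\rho+1/(t_0+1)\}$, none of these intervals votes wrongly, for any $j$ and any $t\ge t_0$.

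Suppose that before round $t\ge t_0$ we have $\tau\in h_t\mathbb Z$ and $|\tau-\gamma_j|\le2h_t$, as is true before the first round. Both intervals examined are then among the six. In case 1 of the round, $\gamma_j<\tau$. In case 2, $\gamma_j>\tau$. In case 3, $\tau-h_t<\gamma_j<\tau+h_t$. In each case the updated point is within $h_t$ of $\gamma_j$, so the induction continues. The rounds $t<t_0$ move $\tau$ by less than $h_{t_0}$ in total. This proves part a).

For part b), we have $J\to\infty$, $h_0\asymp1/(n\kappa^2)$, and, for large $n$,
\[
L_t\ge cn/\log(t+2)\ge cn/\ell(n\kappa^2).
\]
Also $v_0\ge c\kappa^{p/r}$. By (\ref{cond}), the bound (\ref{rhobound}) applies with $u=\epsilon\kappa^2$ to $N$ and to every $L_t$, for each $\epsilon>0$ and all large $n$. Thus $\rho(N,v_0)=o(\kappa)$ and
\[
\limsup_{n\to\infty}\bar\rho^2/\kappa^2\le C2^{-t_0}\log(t_0+2).
\]
Theorem~\ref{t:count} gives $P(\hat s=s)\to1$. Part a), with $t_0$ large, gives the rate. $\quad\blacksquare$

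\pf{Theorem \ref{t:main}}
\emph{The upper bound.} Fix $t_0$ so that the second term in Theorem~\ref{t:search}\,a) is at most $1/20$. Take the smallest $J>t_0$ with $h_{t_0}\le\min(w/2,v_0)$. Since $v_0\ge c\kappa^{p/r}\ge cw$, we have $h_{t_0}\asymp w$ and $J\le C\log(1/w)$. Let $u=c\kappa^2$ with $c$ small. If
\[
L_tu\ge1/h_t+M(u)\qquad\mbox{for all }t_0\le t<J,
\]
then $\bar\rho^2\le2u$ by (\ref{rhobound}), and the first term in Theorem~\ref{t:search}\,a) is also at most $1/20$. It suffices that
\[
n\kappa^2\ge C\max_{t_0\le t<J}\log(t+2)\,\{2^{-t}/w+M(u)\}.
\]
The maximum is at most $C\{1/w+M(u)\ell(1/w)\}$, which proves part a).

\medskip
\noindent\emph{Episodes.} Fix $u\in(0,1/3]$ and a positive integer $L\le M(2u)$. Define $\lambda$ by $(1-\lambda)^L=1-u$, so that $u/L\le\lambda\le2u/L$. Each date in $\mathbb Z$ is a \emph{start} with probability $\lambda$, independently of the others, and the starts carry i.i.d.\ \emph{marks}. Date $i$ is \emph{active} if $(i-L,i]$ contains a start, and it then inherits the mark of the latest start. Otherwise it is \emph{quiet}. A date is active with probability $u$.

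Let $Z_i$ be a fixed function of the state of date $i$ (quiet, or active with its mark) and of an auxiliary variable. The auxiliary variables are i.i.d.\ and independent of the starts and marks. Any such process satisfies Assumption 1-1. Indeed, it is stationary, and $\beta(k)=0$ for $k\ge L$. Given everything dated $0$ or earlier, $(Z_i)_{i\ge1}$ has one fixed law whenever date $0$ is quiet, and its unconditional law is within $u$ of that law. Hence $\beta(k)\le2u<\beta_k$ for $k<L$.

The sample depends on the marks only through those of the starts in $(1-L,n]$. Their number $K$ satisfies
\begin{equation}\label{EK}
\E K\le2nu/L+2u .
\end{equation}

Now let $u\le h\le1/3$, $0<\theta\le1$, $W=[1/3,1/3+h)$, and $\gamma\in[1/3,1/3+h]$. Let the mark be a random function $U:W\to[-3,3]$ with
\[
\E U(q)=\theta\,\sg(q-\gamma)\qquad\mbox{for all }q\in W.
\]
Put $\pi=(u/h)/(1-u+u/h)$ and $y=\kappa/(\pi\theta)$. The covariate $\bX_i$ is uniform and independent of everything else. On a quiet date, $Q_i$ is uniform on $[0,1)$ and $Y_i=\kappa\,\sg(Q_i-\gamma)\one\{Q_i\notin W\}$, which does not depend on $\gamma$. On an active date with mark $U$, $Q_i$ is uniform on $W$ and $Y_i=yU(Q_i)$.

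\begin{lemma}\label{l:episode}
If $\kappa(h/u)^{1-1/\nu}\le\theta$, this process satisfies (\ref{model}) with $s=1$, $\gamma_1=\gamma$, $m_1=-\kappa$, and $m_2=\kappa$. It satisfies Assumptions 1 and 2, except possibly 1-3. Assumption 1-3 also holds if $L=1$ or if $\kappa^2/\theta^2\le u\le9h^2$. $\quad\square$
\end{lemma}

\begin{proof}
The density of $(\bX_i,Q_i)$ is $1-u+(u/h)\one_W(q)\in[2/3,2]$. Given $Q_i=q\in W$, the date is active with probability $\pi\ge u/(2h)$. The regression function is therefore $\kappa\,\sg(q-\gamma)$, and Assumption 2 holds. We have $|e_i|\le1$ on quiet dates and $|e_i|\le1+3y$ on active dates. The conditional $L^\nu$ norm of $e_i$ is thus at most
\[
1+3y\pi^{1/\nu}\le1+6(\kappa/\theta)(h/u)^{1-1/\nu}\le7 .
\]
Put $R_i=2$ on quiet dates and $R_i=(2+3y)/h$ on active dates. Given the starts and marks, the observations are independent, and $(1+|e_i|)\one_A(\bX_i,Q_i)$ has mean at most $R_i|A|$. It remains to bound $\E R_0R_k$. Note that $y\le2\kappa h/(u\theta)$. If $L=1$, then
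\[
\E R_0R_k=(\E R_0)^2\le(2+2u/h+6\kappa/\theta)^2\le100 .
\]
In the other case,
\[
\E R_0R_k\le\E R_0^2\le4+\{2\sqrt u/h+6\kappa/(\theta\sqrt u)\}^2\le148 . \qedhere
\]
\end{proof}

\noindent\emph{Two candidate thresholds.} Let $h\ge3w$ and $u\theta^2\le1/9$. Let $U$ be the constant function $1$ or $-1$, with mean $\theta$ when $\gamma=1/3$ and mean $-\theta$ when $\gamma=1/3+h$. The Hellinger affinity of the two laws of a mark is $(1-\theta^2)^{1/2}$. Given the starts, the total variation distance between the two laws of the sample is therefore at most $\{1-(1-\theta^2)^K\}^{1/2}\le\theta\sqrt K$. If $nu\theta^2\le L/9$, its expectation is at most $2/3$ by (\ref{EK}). Every estimator then errs by more than $w$ with probability at least $1/6$ under one of the two laws. Whenever both processes belong to the class, we conclude that
\begin{equation}\label{twopoint}
n^*(\kappa,w)\ge\frac{L}{9u\theta^2}.
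\end{equation}
Take $u=h=3w$ and $\theta=\kappa$. With $L=1$, this gives the first assertion of part b). With $L=M(6w)$, it gives part c).

\medskip
\noindent\emph{The iterated logarithm.} Let $w<w_\kappa/12$, and take
\[
u=\kappa^2,\qquad h=w_\kappa/3,\qquad\theta=1,\qquad L=M(2\kappa^2).
\]
All the conditions of Lemma~\ref{l:episode} hold, because $\kappa\le w_\kappa\le1$ and $\kappa(w_\kappa/\kappa^2)^{1-1/\nu}=1$. Let $H\ge1$ be the largest integer with $h2^{-H}>2w$. Halve $W$ repeatedly to form a binary tree of intervals of depth $H$.

The parameter is a choice of a \emph{preferred} half for each interval that is not a leaf. Following the preferences from an interval $I$ leads to a leaf, whose midpoint we call $\gamma_I$. The true threshold is $\gamma_W$.

A mark is generated by tossing an independent fair coin for each interval that is not a leaf. Define functions $U_I$ on $I$ recursively. For a leaf, let $U_I(q)=\sg(q-\gamma_I)$. If $I$ has preferred half $I'$ and other half $I''$, let
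\[
U_I(q)=\begin{cases}
U_{I'}(q),&q\in I',\\
U_{I''}(q),&q\in I''\mbox{ and the coin of }I\mbox{ shows heads},\\
2\,\sg(q-\gamma_I)-\sg(q-\gamma_{I''}),&q\in I''\mbox{ and the coin of }I\mbox{ shows tails}.
\end{cases}
\]
By induction, $|U_I|\le3$ and $\E U_I(q)=\sg(q-\gamma_I)$. With $U=U_W$, every choice of preferences therefore gives a process in $\cP(\kappa)$.

Give the preferences the uniform prior. Call a non-leaf interval \emph{silent} if its coin shows heads in all $K$ relevant marks. Suppose that the path from $W$ to $\gamma_W$ contains a silent interval, let $I$ be the first one, and reverse the preference at $I$. In each relevant mark, $U_I$ is unchanged, since under either preference it equals $U_{I'}$ on $I'$ and $U_{I''}$ on $I''$. For an ancestor $A$ of $I$, we have $I\subset A'$. The values of $U_A$ on $A''$ depend on the preferences only through the one at $A$ and those inside $A''$, so they are also unchanged. The sample is therefore the same, while the threshold moves to the midpoint of another leaf, more than $2w$ away.

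For fixed starts, coins, and auxiliary variables, this reversal is an involution on the set of preferences whose path contains a silent interval. An estimator can be within $w$ of the threshold for at most one member of each pair. Given $K$ and the preferences, the $H$ non-leaf intervals on the path are silent independently, each with probability $2^{-K}$. The average probability of an error larger than $w$ is thus at least
\[
\tfrac12\,\E\big[1-(1-2^{-K})^H\big]\ge\tfrac12(1-e^{-1})\,P(K\le\log_2H).
\]
If $n\kappa^2\le(L/9)\max(1,\log_2H)$, then $\E K\le(4/9)\max(1,\log_2H)$ by (\ref{EK}). Since $K$ is an integer, Markov's inequality gives $P(K\le\log_2H)\ge5/9$, and the error probability exceeds $1/10$. Finally, $\max(1,\log_2H)\ge c\,\ell(w_\kappa/w)$. Together with the first assertion, this proves part b). $\quad\blacksquare$

\pf{Theorem \ref{t:poly}}
The $k$th term of the sum in (\ref{rho}) is $\min\{1,(k^bv^{b_1})^{-1/b_0}\}$, and $l_N-1<N^{1/(1+b)}$. Summing gives
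\[
\rho^2(N,v)\le\frac1{Nv}+\begin{cases}
CN^{-1}v^{-b_1/b},&b>b_0,\\
C\big(vN^{b/(1+b)}\big)^{-b_1/b_0},&b<b_0.
\end{cases}
\]
Combine this with (\ref{rhobound}). For $0<\delta\le1$, we obtain $\rho(N,v)\le C\delta$ whenever
\[
N\ge\frac1{\delta^2v}+2\delta^{-2-2/b}\min\big\{1,\ (\delta^{2/b_1}/v)^\zeta\big\}.
\]
Take $\delta=c\kappa$, and choose $t_0$ and $J$ as in the proof of Theorem~\ref{t:main}\,a). The upper bound follows from
\[
\sup_{t\ge0}\ \log(t+2)\min\{1,(x2^{-t})^\zeta\}\le C\min\{\ell(x),x^\zeta\},\qquad x>0 .
\]

For the lower bound, Theorem~\ref{t:main}\,b) gives the first term, and it gives the second term when $w<w_\kappa/12$. Otherwise put $h=\max(3w,w_\kappa)$, so that $h\le12w\le1/3$. Take $L=M(2u)$ with
\[
(u,\theta)=\big(h^{b_1},\ \kappa h^{-b_1/2}\big)\quad\mbox{if }b>b_0,
\qquad
(u,\theta)=\big(\kappa^2h/w_\kappa,\ 1\big)\quad\mbox{if }b<b_0 .
\]
In both cases $\kappa(h/u)^{1-1/\nu}=\theta\le1$, $\kappa^2/\theta^2\le u\le h^2$, and $u\theta^2\le1/9$. Lemma~\ref{l:episode} and (\ref{twopoint}) then give
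\[
n^*(\kappa,w)\ge c\,u^{-1-1/b}\theta^{-2}=c\,\kappa^{-2-2/b}(w_\kappa/h)^\zeta . \quad\blacksquare
\]

\pf{Theorem \ref{t:cliff}}
Write $\kappa=\kappa_n$ and $w=A/(n\kappa^2)$. For large $n$ we have $w\le\min(\kappa^{p/r},1/36)$, and the first term in Theorem~\ref{t:poly} equals $n/A$. If $b\ge b_1$, the second term is at most $\kappa^{-2}w^{-b_1/b}\le n/A$. For every $b$ it is at most $2\kappa^{-2-2/b}\log\log n$, which is a small multiple of $n$ when $\kappa\ge C\bar\kappa_n$. This proves part a).

Let $w_n$ be the precision in (\ref{cliff}). At $\kappa=c\bar\kappa_n$ we have $w_\kappa/w_n\ge n^\epsilon$ for large $n$, and hence $\ell(w_\kappa/w_n)\ge\frac12\log\log n$. Theorem~\ref{t:main}\,b) gives $n^*(\kappa,w_n)>n$ if $c$ is small enough, and this choice of $c$ does not depend on $\epsilon$. Monotonicity in $\kappa$ proves (\ref{cliff}).

Since $b<b_1$, we can choose $\epsilon$ so that $w_nn^{1/(1+b)}\to\infty$. If $w\le w_n$, then $n^*(\kappa_n,w)>n$ by (\ref{cliff}). Along any subsequence with $w>w_n$, we have $\kappa^{-2-2/b}/n\to\infty$. Using $\zeta\le b_1/b$ and $w\to0$, Theorem~\ref{t:poly} gives
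\[
\frac{n^*(\kappa,w)}n\ge c\min\Big\{\frac{\kappa^{-2-2/b}}n,\ \frac{w^{1-b_1/b}}A\Big\}\to\infty .
\]
Thus no constant $A$ attains the independent-data rate. $\quad\blacksquare$

\pf{Theorem \ref{t:ls}}
We use the episodes from the proof of Theorem~\ref{t:main}, with $u=100\kappa^2/H\le1/4$ and $L=\lceil nu\rceil$. The hypotheses give $nu\ge1$ and $L\le M(2u)$. Hence $nu\le L\le2nu\le n/2$ and $1/(2n)\le\lambda\le2/n$.

Let $\gamma_1=1/3$, $z=\sqrt{H/u}=H/(10\kappa)$, and
\[
W_t=[\gamma_1+2^tw,\ \gamma_1+2^{t+1}w),\qquad t=1,\ldots,H.
\]
Since $4^Hw\le\kappa$, these intervals lie in $[1/3,2/3]$, and $z|W_t|\le1$. A mark consists of a uniformly distributed index $t$ and an independent random sign. On an active date, with probability $z|W_t|$, the draw is \emph{special}: $Q_i$ is uniform on $W_t$, and $e_i$ equals the sign. In all other cases $Q_i$ is uniform on $[0,1)$ and $e_i=0$. Let $\bX_i$ be independent and uniform, and let $Y_i=\kappa\,\sg(Q_i-\gamma_1)+e_i$.

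By symmetry, $\E(e_i\mid\bX_i,Q_i)=0$. The density lies between $1-u$ and $1+uz/H\le2$. Let $A_t$ be the part of a set $A$ on which $q\in W_t$. Given the starts and marks, the mean of $(1+|e_i|)\one_A(\bX_i,Q_i)$ is $|A|$ on a quiet date and at most $|A|+2z|A_t|$ on an active date. The $L^2$ norm of this conditional mean is at most
\[
|A|+2z\Big(\frac uH\sum_t|A_t|^2\Big)^{1/2}\le3|A| .
\]
Assumption 1-3 follows from conditional independence and the Cauchy--Schwarz inequality. The process therefore belongs to $\cP(\kappa)$.

Least squares maximizes $T(\tau)=\sum_iY_i\one\{Q_i\ge\tau\}$. The errors vanish within $w$ of $\gamma_1$, so $T(\tau)\le T(\gamma_1)$ for $|\tau-\gamma_1|\le w$. Consider the event that $(1-L,n]$ contains exactly one start, that this start lies in $[1,n-L+1]$, and that its sign is negative. Its probability is
\[
\tfrac12(n-L+1)\lambda(1-\lambda)^{n+L-2}\ge\tfrac18(1-2/n)^{2n},
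\]
which is bounded below by a positive absolute constant.

Condition on such a start and on its index $t$. Put $\mu=Lz|W_t|$, so that $\mu\ge10\kappa n|W_t|\ge60$. The difference $T(\gamma_1+2|W_t|)-T(\gamma_1)$ is a sum of independent terms. Each special draw contributes $1-\kappa$, and each other draw in $[\gamma_1,\gamma_1+2|W_t|)$ contributes $-\kappa$. The mean of the difference is at least $(2/3-1/5)\mu$, and its variance is at most $2\mu$. By Chebyshev's inequality, it is positive with probability at least $1/2$. No maximizer then lies within $w$ of $\gamma_1$. $\quad\blacksquare$

\pf{Theorem \ref{t:limit}}
We drop the index $j$ and write $\kappa=\kappa_n$. By (\ref{rhobound}), $\rho(n_1,v_0)=o(\kappa)$. Theorem~\ref{t:count} then gives
\begin{equation}\label{pilot}
\|\hat c-c^*\|_1=o_p(1),\qquad\|\bar m-(m_j+m_{j+1})/2\|_1=o_p(\kappa).
\end{equation}
Since $\beta_{n_1}\to0$, (F2) allows us to treat these fits as independent of the observations $i>2n_1$. In studying $T$, it is enough to consider nonrandom fits for which (\ref{pilot}) holds with $o$ in place of $o_p$.

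Let $\Psi_n(v)=T(\gamma+v/a_n)-T(\gamma)$ and $\Psi(v)=\sqrt V\,\mathcal W(v)-D|v|/2$. We first show that the finite-dimensional distributions of $\Psi_n$ converge to those of $\Psi$, along any convergent sequences of arguments. A linear combination of such values has the form $\sum_{i>2n_1}\xi_i$ with
\[
\xi_i=\kappa\,\hat c(\bX_i)\{Y_i-\bar m(\bX_i)\}\,\psi_n(a_n(Q_i-\gamma)).
\]
The step functions $\psi_n$ are uniformly bounded, vanish outside a fixed interval, and converge almost everywhere to some $\psi$. Put $\nu'=\min(\nu,3)$. By (\ref{pilot}) and Assumptions 1-2, 1-4, and 3-3,
\[
n\E\xi_i\to\frac D2\int\psi(v)\,\sg(v)\,dv,\qquad
n\E\xi_i^2\to V\int\psi^2,\qquad
n\E|\xi_i|^{\nu'}\le C\kappa^{\nu'-2}\to0 .
\]
Here and below, constants may depend on the linear combination. It follows that $n(\E e^{\ii\xi_i}-1)\to\chi$, where $e^\chi$ is the characteristic function, evaluated at one, of the same linear combination of values of $\Psi$.

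By (\ref{cond}), there is a sequence $\epsilon_n\to0$ with $l':=M(\epsilon_n\kappa^2)=o(a_n)$. Put
\[
l=\big\lceil\{a_n\max(l',\epsilon_na_n)\}^{1/2}\big\rceil .
\]
Then $l'=o(l)$, $l=o(a_n)$, and $n\beta_{l'}/l\le\sqrt{\epsilon_n}\to0$. Divide the dates into alternating blocks of lengths $l$ and $l'$. By (F2), the long blocks may be treated as independent of one another, and so may the short blocks. For any block $\mathcal B$, a telescoping sum and Assumption 1-3 give
\[
\Big|\E e^{\ii\sum_{i\in\mathcal B}\xi_i}-1-\sum_{i\in\mathcal B}(\E e^{\ii\xi_i}-1)\Big|
\le\sum_{i<i'\in\mathcal B}\E|\xi_i\xi_{i'}|\le\frac{Cl^2\kappa^2}{a_n^2}.
\]
These remainders add up to $O(l/a_n)=o(1)$ over all blocks, and the main term of each block is $O(l/n)$. The product of the characteristic functions therefore tends to $e^\chi$ over the long blocks and to $1$ over the short blocks. The same holds for every multiple of $\xi_i$, so the short blocks are negligible. This proves the finite-dimensional convergence.

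Now replace $A_n$ by a fixed integer $A\ge2$. In the variable $v$, the grid is $x_n+A^{-1}\mathbb Z$ with $x_n\in[0,1/A)$. Let $v_n^*$ maximize $\Psi_n$ over $\{x_n+k/A:|k|\le4A^2\}$. The process $\Psi$ almost surely takes distinct values at any two given points. Along any subsequence on which $x_n\to x$, the maximizer $v_n^*$ is thus unique with probability tending to one, and it converges in law to the maximizer of $\Psi$ on the limiting grid. The paths of $\Psi$ are continuous, tend to $-\infty$, and have a unique maximizer, which is distributed as $(V/D^2)\mathcal T$. As $A\to\infty$, the maximizer on the limiting grid converges to it almost surely, uniformly in $x$.

If $v_n^*$ is unique, $|v_n^*|\le A$, and $a_n|\hat\gamma-\gamma|\le A$, then $a_n(\tilde\gamma-\gamma)=v_n^*$. By Theorem~\ref{t:search}\,b), the L\'evy distance between the laws of $a_n(\tilde\gamma-\gamma)$ and $(V/D^2)\mathcal T$ therefore has an upper limit in $n$ that tends to zero as $A\to\infty$. A diagonal argument gives the limiting distribution for all sufficiently slow sequences $A_n$.

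Finally, the terms of $\hat D$ and $\hat V$ are nonnegative, and $|\hat\gamma-\gamma|=o_p(a_n^{-1/2})$. It is therefore enough to treat the nonrandom windows $|Q_i-\gamma|\le(1\pm\epsilon)a_n^{-1/2}$. For these windows, the means tend to $(1\pm\epsilon)D$ and $(1\pm\epsilon)V$. Truncating $\{Y_i-\bar m(\bX_i)\}^2$ at a level $R$ changes the average by at most $CR^{1-\nu'/2}$ in $L^1$. For fixed $R$, Theorem~\ref{t:local} and (\ref{rhobound}) with $u=\kappa^2$ show that the centered averages tend to zero in $L^1$. Letting $R\to\infty$ and $\epsilon\to0$ completes the proof. $\quad\blacksquare$

\bigskip
\noindent{\large\bf References}
\begin{list}{}{\leftmargin10mm\itemindent-10mm\itemsep0pt}
\item Ben Hariz, S., Wylie, J.J., Zhang, Q., 2007. Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences, The Annals of Statistics 35, 1802--1826.
\item Bhattacharya, P.K., Brockwell, P.J., 1976. The minimum of an additive process with applications to signal estimation and storage theory, Z.\ Wahrschein.\ Verw.\ Gebiete 37, 51--75.
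\item Bosq, D., 1998. Nonparametric Statistics for Stochastic Processes, 2nd ed., New York: Springer.
\item Chan, K.S., 1993. Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model, The Annals of Statistics 21, 520--533.
\item Chen, C., Stengos, T., 2026. Threshold regression with a nearly integrated threshold variable, arXiv:2610.39871.
\item Chiou, Y.-Y., Chen, M.-Y., Chen, J., 2017. Nonparametric regression with multiple thresholds: Estimation and inference, arXiv:1705.09418.
\item Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes, Theory of Probability and Its Applications 13, 691--696.
\item Davydov, Yu.A., 1973. Mixing conditions for Markov chains, Theory of Probability and Its Applications 18, 312--328.
\item Deb, N., Mukherjee, D., 2024. Trade-off between dependence and complexity for nonparametric learning: An empirical process approach, arXiv:2401.08978.
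\item Feige, U., Raghavan, P., Peleg, D., Upfal, E., 1994. Computing with noisy information, SIAM Journal on Computing 23, 1001--1018.
\item Hansen, B.E., 2000. Sample splitting and threshold estimation, Econometrica 68, 575--603.
\item Henderson, D.J., Parmeter, C.F., Su, L., 2014. Nonparametric threshold regression: Estimation and inference, Working Paper, University of Miami.
\item Li, D., Ling, S., 2012. On the least squares estimation of multiple-regime threshold autoregressive models, Journal of Econometrics 167, 240--253.
\item Lovas, A., Tukora, M., 2026. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means, arXiv:2610.15974.
\item Lyons, R., Pemantle, R., Peres, Y., 1995. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, The Annals of Probability 23, 1125--1138.
\item Masry, E., Fan, J., 1997. Local polynomial estimation of regression functions for mixing processes, Scandinavian Journal of Statistics 24, 165--179.
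\item Nemirovsky, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization, New York: Wiley.
\item Robinson, P.M., 1983. Nonparametric estimators for time series, Journal of Time Series Analysis 4, 185--207.
\item Wishart, J., Kulik, R., 2010. Kink estimation in stochastic regression with dependent errors and predictors, Electronic Journal of Statistics 4, 875--913.
\item Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences, The Annals of Probability 22, 94--116.
\item Yu, P., Phillips, P.C.B., 2018. Threshold regression with endogeneity, Journal of Econometrics 203, 50--68.
\item Ziemann, I., Tu, S., Pappas, G.J., Matni, N., 2024. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss, arXiv:2402.05928.
\end{list}

\end{document}
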